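\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}

\title{\LARGE \bf
One Model-Free Triggering Law Attains the Optimal Worst-Case Decay Exponent
of Linear Networks Observable from Every Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a single distributed dynamic triggering law that uses no model of
the network and never exceeds prescribed average broadcast rates. Each agent
needs its local observation, its label, its own budget and a common clock. On
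every linear network that is observable from each agent, the decay exponent of
the law, in the worst case over initial states, is the best that any choice of
broadcast times within the budgets can give. This includes times chosen
centrally, with knowledge of the model and the initial state. On linear
networks without observability, the law matches every clocked, noise-tolerant
distributed law designed for the given model. On globally Lipschitz nonlinear
networks, it matches the uniform decay exponent of every time-triggered
schedule. For single integrators on a connected undirected graph, it gives
average consensus faster than any exponential under arbitrarily small budgets.
The results are asymptotic and concern disturbance-free networks. The law has
very long transients, and it does not guarantee a minimum inter-event time.
\end{abstract}

\section{INTRODUCTION}

Event-triggered control aims to obtain good closed-loop behavior from few
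transmissions \cite{astrom,tabuada}. In a multi-agent system each agent must
choose its transmission times from local data, and it usually does not know
the network to which it belongs. Triggering laws for consensus were given in
\cite{dimarogonas,seyboth} and are surveyed in \cite{survey}. Building on the
internal variable of Girard \cite{girard}, Yi, Liu, Dimarogonas and Johansson
\cite{yi} obtained exponential consensus without Zeno behavior and without
global parameters. Berneburg and Nowzari \cite{berneburg} later guaranteed a
minimum inter-event time that each agent can design.

These results show that global knowledge is not needed for convergence. They
leave open how much is lost without it. The reduction of communication in
\cite{yi} is observed in simulations, and the proved decay rate is a Lyapunov
estimate. A designer who knew the whole network might do much better with the
same number of broadcasts.

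Existing performance guarantees mostly rely on a model. A prescribed rate is
enforced through a known Lyapunov function in \cite{proskurnikov,ong}. Policies
that are optimal, or at least as good as periodic sampling, are designed for
known linear quadratic problems in \cite{antunes,etcibasi,nishida}.
Near-maximal average sampling intervals for a known linear loop are computed in
\cite{gleizer}. For unknown plants there are adaptive sampling
\cite{ilchmann}, triggers computed from recorded data \cite{depersis}, and
event-triggered funnel control \cite{schaa}. These address stability or
tracking, rather than optimality among all schedules. Distributed triggering is
also not automatically efficient: in a stochastic consensus problem, a natural
threshold rule loses to periodic sampling once the network is large
\cite{meister}.

Our main contribution is a proof that, for the decay exponent, ignorance of the
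model costs nothing in the following sense. We keep the controller fixed and
give agent $i$ a budget of $r_i$ broadcasts per unit time. One dynamic
triggering law respects these budgets and has three properties
(Theorem~\ref{main}).
\begin{enumerate}
\item On a linear network observable from every agent, its worst-case exponent
equals that of the best centralized scheduler, even a noncausal one.
\item On any linear network, it matches every clocked, noise-tolerant
distributed law that uses the same observations and budgets.
\item On a globally Lipschitz network, it matches the uniform exponent of every
time-triggered schedule within the budgets.
\end{enumerate}
The agents share a clock and have distinct labels. They exchange nothing beyond
the messages of the original controller. The theorem identifies a fundamental
limit, and the law is far too slow to be a practical design.

The closest idea that we know is universal adaptive stabilization by search
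through a countable family of controllers, due to M{\aa}rtensson
\cite{martensson}; see also \cite{fu}. There, one decision maker searches until
the loop is stable. Here, several agents must run the same candidate without
negotiating, must favor the best candidate, and must respect their budgets
throughout. We let the magnitude of the state select the candidate. An agent
whose signal is too small to reveal the selection has an error too small to
matter. To remove the loss from decentralization, we then show that suitably
shifted rounding makes the agents disagree only a bounded number of times. We
also borrow zooming quantizers from \cite{brockett}, a compactness argument for
switched systems from \cite{sun}, and the idea of shifting a rounding grid from
\cite{saks}.

Section~\ref{secpre} formulates the problem. Section~\ref{secmain} presents the
law and the proofs. Section~\ref{secex} works out two examples, and
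Section~\ref{seccon} concludes.

\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean norm or the induced
matrix norm, and ${\bf 1}_n$ is the all-ones vector. The distance from $x$ to a
subspace $\A$ is $|x|_\A$. We put $\ln0=-\infty$.

\section{PRELIMINARIES}\label{secpre}

\subsection{Network Model}

We use the standard description of a networked control system \cite{nesic}. The
vector $x$ collects the plant and controller states. The vector $e_i$ is the
error between the held and the current value of the signal broadcast by agent
$i\in\{1,\dots,n\}$. With $\zeta=(x,e)$,
\begin{align}
\dot\zeta&=F(\zeta)&&\text{between broadcasts},\nonumber\\
e_i(t^+)&=0&&\text{if agent $i$ broadcasts at $t$}.\label{system}
\end{align}
A broadcast changes no other component, and $e(0)=0$ unless stated otherwise.
Solutions are left-continuous, so $\zeta(t)$ is the value before the broadcasts
at $t$. The target is a proper subspace $\A$ of the $x$-space. Let
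$Z=\A\times\{0\}$, and let $|\zeta|_*$ be the distance from $\zeta$ to $Z$.

\begin{assumption}\label{ass}
$F$ is globally Lipschitz and its flow leaves $Z$ invariant. Agent $i$ observes
$o_i=H_i\zeta$, where $H_i$ is linear, vanishes on $Z$, and $e_i$ is a
subvector of $o_i$.
\end{assumption}

Let $K\ge1$ bound the Lipschitz constant of $F$ and all $\|H_i\|$. Then
$\|e_i\|\le\|o_i\|\le K|\zeta|_*$. The network is \emph{linear} if $F$ is
linear. The agents do not know $F$, $\A$, $K$ or $n$.

The system of \cite{yi} is
\begin{align}\label{consensus}
\dot x=-L(x+e),\qquad \dot e=L(x+e),
\end{align}
where $L$ is a graph Laplacian and $\A$ is spanned by ${\bf1}_n$. Here $o_i$
may be $e_i$ alone. It may also contain the differences between the true or
held states of agent $i$ and its neighbors, as in the two laws of \cite{yi}.
Directed graphs and general linear agents with model-based holds also fit
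(\ref{system}).

A \emph{timetable} prescribes a locally finite set of broadcast times for each
agent. It need not be periodic or synchronous.

\begin{lemma}\label{basic}
Under Assumption~\ref{ass} the following hold.

(a) For any broadcasts and $t\ge s$,
$|\zeta(t)|_*\le e^{K(t-s)}|\zeta(s)|_*$.

(b) Let $\zeta(s)=\zeta'(s)$. Suppose the broadcasts of the two solutions
differ at no more than $Q$ instants of $[s,t)$. Suppose also that, at these
instants, each agent concerned has $\|e_i\|\le\varepsilon$ in the solution
$\zeta$. Then $\|\zeta(t)-\zeta'(t)\|\le nQ\varepsilon e^{K(t-s)}$.

(c) Let a timetable have $N$ broadcasts in $[0,U]$. Round its times up to
multiples of $1/q$, and let $\zeta^q$ be the resulting solution from the same
initial state. Then $\|x(U)-x^q(U)\|\le C|x(0)|_\A/q$, where $C$ depends only
on $n,K,N,U$.
\end{lemma}
{\bf Proof}: Resets are orthogonal projections that fix $Z$ pointwise. Hence
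two solutions with the same broadcasts separate by a factor of at most
$e^{K(t-s)}$. Comparison with a solution in $Z$ gives (a). In (b), each
exceptional instant adds at most $n\varepsilon$ to the distance.

For (c), let $g_i$ be the $e_i$-component of $F$. It vanishes on $Z$, so
$\|g_i(\zeta)\|\le K|\zeta|_*$. The error $e_i(t)$ is the integral of $g_i$
since the last broadcast of agent $i$, or since time $0$. Let $B$ be the union
of the intervals between the original times and their roundings. Its measure is
at most $N/q$. For $t\notin B$, the lower limits of these integrals in the two
solutions differ by at most $1/q$. For $t\in B$ we bound the errors by (a).
Thus $\Delta=\|\zeta-\zeta^q\|$ satisfies
\[
\Delta(t)\le(n+1)K\!\int_0^t\!\Delta
+C'|x(0)|_\A\Big(\frac1q+{\bf1}_B(t)\Big)
\]
on $[0,U]$. Gronwall's inequality gives $\int_0^U\Delta\le C''|x(0)|_\A/q$.
Finally, $\|x(U)-x^q(U)\|\le K\int_0^U\Delta$. \hfill$\square$

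\subsection{Problem Formulation}

Let $N_i(t)$ be the number of broadcasts of agent $i$ in $[0,t]$, not counting
the initialization $e(0)=0$. Fix budgets $r_i>0$. A timetable is \emph{within
budget} if $\limsup_{t\to\infty}N_i(t)/t\le r_i$ for all $i$. The \emph{decay
exponent} of a solution is
\[
\E=-\limsup_{t\to\infty}\frac1t\ln|x(t)|_\A\in[-K,\infty].
\]
Write $\E(S,x_0)$ for the exponent under the timetable $S$ from $x(0)=x_0$, and
define
\begin{align}\label{opt}
\rho^*=\inf_{x_0}\ \sup_{S\text{ within budget}}\E(S,x_0).
\end{align}
The timetable in (\ref{opt}) is chosen after the initial state. Every
triggering mechanism produces some timetable from each initial state.
Therefore no mechanism within budget has a worst-case exponent above $\rho^*$.
We will attain $\rho^*$ under the following condition.

\begin{definition}\label{obs}
A linear network is \emph{observable from every agent} if there are an integer
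$T_1\ge1$ and a timetable with rational times in $(0,T_1)$, called the probe,
with this property. Under the probe, for each $i$, the identity $o_i\equiv0$ on
$(0,T_1]$ implies $x(0)\in\A$.
\end{definition}

\begin{remark}
The probe may be empty and need not be known. For example, let
$\dot x=Ax+B(x+e)$ with a zero-order hold, $\A=\{0\}$, and $o_i=e_i=C_ie$.
Without broadcasts, $\dot e_i=-C_ie^{At}(A+B)x(0)$. Definition~\ref{obs} then
holds if $A+B$ is invertible and all pairs $(C_i,A)$ are observable. This is
true for an open dense set of $(A,B)$.
\end{remark}

For other networks we compare with laws that satisfy, for some nonnegative
function $\mu(t)=o(t)$,
\begin{align}
N_i(t)\le r_it+\mu(t),\qquad|x(t)|_\A&\le Re^{\mu(t)-\rho t}\nonumber\\
\text{whenever }|x(0)|_\A&\le R.\label{bench}
\end{align}

\begin{definition}\label{clocked}
In a \emph{clocked law}, agent $i$ decides at the times $k/q_0$, $k\ge1$,
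whether to broadcast. Here $q_0$ is a positive integer, and the decision is an
arbitrary function of $o_i(1/q_0),\dots,o_i(k/q_0)$. The law satisfies
(\ref{bench}) \emph{with noise tolerance} if, for each $U$, there is
$\delta_0>0$ such that (\ref{bench}) with $R=1$ holds on $[0,U]$ whenever every
observation is read with an error of norm at most $\delta_0$.
\end{definition}

Such a law may have a fast clock and unlimited memory, and it may be designed
with full knowledge of the network. Its only run-time information is $o_i$.

\begin{remark}
Noise tolerance is a weak requirement. On a linear network, let each decision
be given by the sign of a continuous function of the readings, which may depend
on the agent's earlier decisions. Suppose (\ref{bench}) holds for $R=1$ however
ties are resolved. Then it holds with noise tolerance after replacing $\mu$ by
$\mu+1$. Indeed, take violating executions on $[0,U]$ with noise tending to
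zero. Along a subsequence the decisions are the same and $x(0)$ converges
modulo $\A$. The limit is a noise-free execution with some resolution of ties,
which gives a contradiction.
\end{remark}

\section{UNIVERSAL DYNAMIC EVENT-TRIGGERED CONTROL}\label{secmain}

\subsection{The Triggering Law}

We first describe the candidates. A \emph{table} is a quadruple
$P=(T,q,\alpha,\mathcal W)$. The period $T$ and the resolution $q$ are positive
integers, and the claimed exponent $\alpha$ is rational. The finite set
$\mathcal W$ consists of pairs formed by a label $i\in\mathbb N$ and a finite
sequence of integer vectors.

To run $P$ from time $s$ at scale $R>0$, agent $i$ forms the readings
\begin{align}\label{reading}
z_i^k=\operatorname{round}\big(q\,o_i(s+k/q)/R\big),\quad0\le k<qT.
\end{align}
Rounding is componentwise to the nearest integer, with ties rounded up. The
table \emph{calls} agent $i$ at time $s+k/q$ if
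$(i,(z_i^0,\dots,z_i^k))\in\mathcal W$.

\begin{definition}\label{valid}
A \emph{$\delta$-run} of $P$ at scale $R$ is a solution on $[0,T]$ with
$|\zeta(0)|_*\le R$, where $e(0)$ need not vanish. In it, agents broadcast
exactly when called, and each observation in (\ref{reading}) may have an error
of norm at most $\delta R$. The table is \emph{valid} if there is
$\delta\in(0,1)$ such that, in every $\delta$-run at every scale,
\[
|\zeta(T)|_*\le(1-\delta)e^{-\alpha T}R
\]
and each agent $i$ is called fewer than $r_iT$ times.
\end{definition}

Validity depends on the network, so the agents cannot test it. There are
countably many tables. Fix a list $P_1,P_2,\dots$ of all of them with
$T_j,q_j,|\alpha_j|\le j$, repeating a trivial table where necessary.

\emph{Time structure.} For $m\ge1$ put
\begin{gather*}
h_m=m!,\qquad w_m=h_m^4,\\
D_{m,1}=7w_m,\qquad D_{m,p+1}=D_{m,p}^3,\qquad\bar D_m=D_{m,m}.
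\end{gather*}
Let $t_1=0$ and $t_m=\bar D_m^2$ for $m\ge2$. \emph{Epoch} $m$ is
$[t_m,t_{m+1})$. It is divided into \emph{frames} of length $h_m$, and its
\emph{ticks} are the multiples of $1/h_m$. A frame has $h_m^2$ ticks. For
$j\le m$, a frame consists of whole periods of $P_j$, and the reading times of
$P_j$ are ticks. We drop the index $m$ when the epoch is fixed.

\emph{Lines and bands.} In epoch $m$, rank $P_1,\dots,P_m$ by nondecreasing
claimed exponent, breaking ties by index. The table of rank $p$, with claimed
exponent $\alpha$, owns the \emph{lines}
\[
\ell(t)=kD_p-\alpha t,\qquad k\in\mathbb Z.
\]
Consider a frame $[s,s+h)$. A line $\ell$ is \emph{blocked} in this frame if
some line $\ell'$ of higher rank has $|\ell(s)-\ell'(s)|\le3w$. Otherwise
$\ell$ is \emph{open}, and its \emph{band} is $[\ell(s)-w,\ell(s)+w]$. Distinct
bands are more than $w$ apart. None of this depends on the network.

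\emph{Internal variable.} Agent $i$ keeps a variable $\eta_i$ with an arbitrary
positive initial value and updates it by
\begin{align}
\eta_i&\leftarrow\max\{\eta_i,\|o_i(t)\|\}&&\text{at each tick }t,\nonumber\\
\eta_i&\leftarrow e^{-mh}\eta_i&&\text{at the end of each frame}.\label{eta}
\end{align}
It also stores its observations at the ticks of the current frame.

\emph{Triggering rule.} At a tick $t$, after the update of $\eta_i$, agent $i$
proceeds as follows.
\begin{itemize}
\item[R1.] If $\ln\eta_i$ lies in no band, it stays silent. Otherwise let
$\ell$ be the line of that band and let $P=(T,q,\alpha,\mathcal W)$ be its
owner.
\item[R2.] It runs $P$ on its stored observations, from the time
$s'=T\lfloor t/T\rfloor$ and at scale $e^{\ell(s')}$. If called at $t$, it
makes a \emph{request}, provided that it has so far made fewer than
$\lfloor r_ih\rfloor-1$ requests under $\ell$ in this frame.
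\item[R3.] A request is executed as a broadcast unless this would make
$N_i(t)>r_it$.
\end{itemize}
Ticks do not accumulate, so the solution is unique and defined for all time.

\begin{theorem}\label{main}
Consider the network (\ref{system}) under Assumption~\ref{ass}, with the law
(\ref{eta}), R1--R3. Then $N_i(t)\le r_it$ for all $i$ and $t$. Moreover, the
following hold from every initial state.

(i) If the network is linear and observable from every agent, then
$\E\ge\rho^*$. Hence the worst-case exponent of the law is exactly $\rho^*$.

(ii) If the network is linear and some clocked law satisfies (\ref{bench}) with
noise tolerance, then $\E\ge\rho$.

(iii) If some timetable satisfies (\ref{bench}) for all $R>0$, then
$\E\ge\rho$.
\end{theorem}

The budget bound is enforced by R3. We next show that the law attains the
exponent of every valid table, and then construct valid tables in the three
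cases.

\subsection{Following an Unknown Table}

Fix a network and a solution. Let $G(t)$ be the number of frames completed by
time $t$. Frame lengths tend to infinity, so $G(t)=o(t)$.

\begin{lemma}\label{budget}
From some time on, every request is executed.
\end{lemma}
{\bf Proof}: Within a frame, $\ln\eta_i$ is nondecreasing. Call its increase
the rise of the frame. If it visits at most one band, and $r_ih\ge1$, there are
at most $r_ih-1$ requests. If it visits more, the rise exceeds $w$, and there
are at most $h^2$ requests. In both cases the number of requests is at most
\begin{align}\label{perframe}
r_ih-1+h^{-2}\cdot\text{rise}.
\end{align}

By Lemma~\ref{basic}(a), $\ln\eta_i\le c+Kt$ up to time $t$, for some constant
$c$. Let $t'$ be the end of a frame of epoch $k$. The total decrease of
$\ln\eta_i$ up to $t'$ is at most $kt'$. Hence the total rise up to $t'$ is at
most $3kt'$ for all $k\ge m_0$, if $m_0$ is large. Increase $m_0$ so that also
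$r_ih_{m_0}\ge1$ and $\sum_{k\ge m_0}3k/k!\le1/2$.

Let $t$ lie in epoch $m\ge m_0$, and let $m_0\le k\le m$. If $t'\le t$ is the
end of the last completed frame of epoch $k$, then $t'\le h_kG(t)$. So the last
terms of (\ref{perframe}), summed over the completed frames of epoch $k$, are
at most $(3k/k!)G(t)$. The current frame contains at most $h_m^2$ requests. The
number of requests in $[0,t]$ is therefore at most
\[
r_it-G(t)+\tfrac12G(t)+h_m^2+c_0,
\]
where the constant $c_0$ accounts for the epochs before $m_0$. Since
$G(t)\ge t_m/h_m\ge49h_m^7$, this is at most $r_it$ for large $t$. From then on
R3 rejects nothing. \hfill$\square$

For a frame starting at $s$ in epoch $m$, let $\eta_i^s$ be the value of
$\eta_i$ carried into the frame. Define the finite number
\[
\Lambda(s)=\max\Big\{\ln|\zeta(s)|_*,\ \max_i\ln\eta_i^s-w_m\Big\}.
\]
The next lemma says that an open line of a valid table is a barrier for
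$\Lambda$.

\begin{lemma}\label{barrier}
Let $P=(T,q,\alpha,\mathcal W)$ be valid. For all large $m$ and every frame
$[s,s+h)$ of epoch $m$, the following hold.

(a) $\Lambda(s+h)\le\Lambda(s)+Kh$.

(b) If $\ell$ is an open line of $P$ and $\Lambda(s)\le\ell(s)$, then
$\Lambda(s+h)\le\ell(s+h)$.
\end{lemma}
{\bf Proof}: Let $\delta$ be as in Definition~\ref{valid}, and put
$b_i=\lceil r_iT\rceil-1$, so that $b_i<r_iT$. Take $m$ so large that $P$ is
among $P_1,\dots,P_m$, all requests are executed, and
\begin{gather}
w\ge Kh+\ln K,\qquad b_ih/T\le\lfloor r_ih\rfloor-1,\label{large1}\\
nKh^2e^{(K+m)h-w}\le\delta\min\{1,e^{-\alpha T}\}.\label{large2}
\end{gather}
By Lemma~\ref{basic}(a) and (\ref{large1}), throughout the frame
\begin{align}\label{top}
\ln\eta_i\le\Lambda(s)+w.
\end{align}
By (\ref{eta}), and since $w_m$ increases with $m$, the second entry of the
maximum defining $\Lambda(s+h)$ is at most $\Lambda(s)-mh$. Together with
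Lemma~\ref{basic}(a), this proves (a). Since $\alpha\le m$, it also reduces (b)
to the inequality $|\zeta(s+h)|_*\le e^{\ell(s+h)}$.

We use induction over the periods $[s',s'+T)$ of $P$ in the frame. Assume that
$|\zeta(s')|_*\le R:=e^{\ell(s')}$, and that agent $i$ made at most $b_i$
requests under $\ell$ in each earlier period of the frame. Compute the calls of
$P$, from $s'$ at scale $R$, using the actual observations of \emph{all}
agents, whether or not they are in the band of $\ell$. Let $\zeta'$ be the
solution from $\zeta(s')$ whose broadcasts are exactly these calls.

By (\ref{top}), no agent is above the band of $\ell$. An agent below the band
at a tick has
\[
\|e_i\|\le\eta_i<e^{\ell(s)-w}\le e^{mh-w}R
\]
at that tick. An agent in the band broadcasts exactly when called, unless the
limit in R2 stops it. Suppose this limit has not stopped any agent under $\ell$
during $[s',t)$. Lemma~\ref{basic}(b) and (\ref{large2}) then give, on
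$[s',t]$,
\begin{align}\label{close}
K\|\zeta-\zeta'\|\le\delta\min\{1,e^{-\alpha T}\}R.
\end{align}
So the actual observations are observations of $\zeta'$ with errors at most
$\delta R$. Up to and including the calls at $t$, the solution $\zeta'$ is
therefore the beginning of a $\delta$-run. By validity, agent $i$ has been
called at most $b_i$ times in this period. By (\ref{large1}), the limit in R2
does not stop it at $t$ either.

Induction over the ticks shows that $\zeta'$ is a $\delta$-run on the whole
period, and that (\ref{close}) holds at its end. Hence agent $i$ makes at most
$b_i$ requests under $\ell$ in this period, and
\[
|\zeta(s'+T)|_*\le(1-\delta)e^{-\alpha T}R+\delta e^{-\alpha T}R
=e^{\ell(s'+T)}.
\]
This completes the induction over periods. \hfill$\square$

Tables with higher claims may be invalid, and their lines interrupt the
barrier. We show that this happens rarely.

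\begin{proposition}\label{follow}
If a table with claimed exponent $\alpha$ is valid, then
$\limsup\Lambda(s)/s\le-\alpha$ along the starts of frames, and $\E\ge\alpha$.
\end{proposition}
{\bf Proof}: Fix a large epoch $m$. Let $p$ be the rank of the table, $D=D_p$,
and $s_\nu=t_m+\nu h$. Let $\ell_0$ be the lowest line of the table with
$\ell_0(t_m)\ge\Lambda(t_m)$. Define
\[
\ell_{\nu+1}=\begin{cases}
\ell_\nu,&\text{if $\ell_\nu$ is open in $[s_\nu,s_{\nu+1})$},\\
\ell_\nu+D,&\text{otherwise}.
\end{cases}
\]
For large $m$ we have $D\ge(K+m)h$. Lemma~\ref{barrier} then gives
$\Lambda(s_\nu)\le\ell_\nu(s_\nu)$ for all $s_\nu\le t_{m+1}$.

Consider a table of rank $p'>p$. Its claimed exponent satisfies
$\alpha'\ge\alpha$. Put $u_\nu=\ell_\nu(s_\nu)+\alpha's_\nu$. The increments of
$u_\nu$ lie in $[0,2D]$, and they are at least $D$ in blocked frames. This
table blocks $\ell_\nu$ exactly when $u_\nu$ is within $3w$ of a multiple of
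$D_{p'}$. Since $D>6w$, each multiple does so at most once. During the first
$\nu$ frames, the number of multiples that can be involved is at most
\[
1+\frac{2(\nu-1)D+6w}{D_{p'}}\le1+\frac{2\nu}{D^2}.
\]
There are at most $m-1$ higher ranks, and $2m\le D$. So the upward shifts in
the first $\nu$ frames total at most $(m-1)D+\nu$. Adding the initial gap of at
most $D$, we obtain
\begin{align}\label{epoch}
\ell_\nu(s_\nu)\le\Lambda(t_m)-\alpha(s_\nu-t_m)+m\bar D_m+\nu.
\end{align}

Chaining (\ref{epoch}) over the epochs gives a constant $C$ such that
\[
\Lambda(s)\le C-\alpha s+m^2\bar D_m+G(s)
\]
for every frame start $s$ in a large epoch $m$. The last two terms are $o(s)$,
because $s\ge t_m=\bar D_m^2$. Within the frame,
$\ln|\zeta(t)|_*\le\Lambda(s)+Kh_m$, and $h_m=o(s)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{main}}

In case (i), let $\rho$ be any real number below $\rho^*$. In all three cases,
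fix $\alpha<\alpha'<\rho$ with $\alpha$ rational. By Proposition~\ref{follow},
it suffices to construct a valid table with claimed exponent $\alpha$.

By Lemma~\ref{basic}(a), the readings in $\delta$-runs with $\delta<1$ range
over a finite set that does not depend on $R$. Hence any causal local rule
based on these readings is a table. Also, $z_i^k/q$ approximates $o_i/R$ as
accurately as we wish when $q$ is large and $\delta$ is small. A \emph{common
broadcast} is a broadcast by all agents.

We will use the following padding. Choose $\varepsilon>0$ with
$\rho-K\varepsilon>\alpha'(1+\varepsilon)$, and put
$\sigma=(1+\varepsilon/2)^{-1}$. Given $\mu(t)=o(t)$, for every large integer
$U$ the integer $T=\lceil(1+\varepsilon)U\rceil$ satisfies
\begin{align}
r_iU+\mu(U)+2&\le\sigma r_iT\quad\text{for all }i,\nonumber\\
e^{K(T-U)}e^{\mu(U)-\rho U}&\le\tfrac14e^{-\alpha'T}.\label{pad}
\end{align}
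A \emph{padded} run has common broadcasts at $0$ and $U$, and no broadcast in
$(U,T)$. Suppose agent $i$ broadcasts at most $r_iU+\mu(U)$ times in $(0,U)$,
and
\begin{align}\label{goal}
|x(U)|_\A\le2Re^{\mu(U)-\rho U}.
\end{align}
By (\ref{pad}) and Lemma~\ref{basic}(a), agent $i$ then broadcasts at most
$\sigma r_iT$ times in total, and $|\zeta(T)|_*\le\frac12e^{-\alpha'T}R$.

\emph{Case (iii).} Let the table be padded and follow the given timetable on
$(0,U)$, with its times rounded up to multiples of $1/q$. It ignores the
readings. By Lemma~\ref{basic}(c), (\ref{goal}) holds at all scales if $q$ is
large. The table is valid with $\delta=1/2$.

\emph{Case (ii).} Let the table be padded, with $q$ a multiple of $q_0$. On
$(0,U)$, it feeds the values $z_i^k/q$ at the multiples of $1/q_0$ to the
clocked law and follows its decisions. Take $q$ large and $\delta\le1/2$ small.
By linearity, $\zeta/R$ is then an execution of the clocked law with reading
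errors at most $\delta_0$. So (\ref{goal}) and the bound on broadcasts hold,
and the table is valid.

\emph{Case (i).} Identify the $x$-space modulo $\A$ with $\mathbb R^d$, so that
$|x|_\A$ becomes the Euclidean norm. A timetable that begins with a common
broadcast induces a linear map on $\mathbb R^d$. We proceed in three steps.

\emph{Step 1: a finite menu.} Let $y\in\mathbb R^d$ be a unit vector. By
(\ref{opt}), some timetable within budget has an exponent above $\rho$ from
$y$. Along this one solution it satisfies (\ref{bench}) with $R=1$, for some
$\mu$ depending on $y$. Round and pad it as above. The result is a
\emph{piece}: a timetable of integer length $T_y$, with rational times, that
begins with a common broadcast. It uses at most $\sigma r_iT_y$ broadcasts of
agent $i$, and it maps $y$ to a vector of norm at most
$\frac12e^{-\alpha'T_y}$.

The same piece multiplies the norm of all nearby vectors by at most
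$e^{-\alpha'T_y}$. By compactness of the sphere and linearity, finitely many
pieces serve all of $\mathbb R^d$ in this way. Choose $q_0$ so that their
times, and those of the probe, are multiples of $1/q_0$.

A \emph{round} of integer length $T_0>T_1$ begins with a common broadcast,
follows the probe, and has another common broadcast at $T_1$. Given the state
$y$ at its start, continue from $T_1$ by concatenating pieces, each chosen for
the current state, and cut at $T_0$. This gives a timetable with at most
$\sigma r_iT_0+C_0$ broadcasts of agent $i$. It maps $y$ to a vector of norm at
most $C_0e^{-\alpha'T_0}\|y\|$. Here $C_0$ is independent of $y$ and $T_0$. Fix
$T_0$ so large that
\[
\sigma r_iT_0+C_0<r_iT_0,\qquad
C_0e^{-\alpha'T_0}\le\gamma:=\tfrac12e^{-\alpha T_0}.
\]

Let $\mathcal S$ be the set of all timetables on $[0,T_0)$ with times in
$q_0^{-1}\mathbb Z$ that start as prescribed on $[0,T_1]$ and have fewer than
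$r_iT_0$ broadcasts of each agent $i$. Write $\Psi_S$ for the map induced by
$S\in\mathcal S$. The set $\mathcal S$ is finite and has two properties. First,
every $y$ has some $S\in\mathcal S$ with $\|\Psi_Sy\|\le\gamma\|y\|$. Second,
if the agents take their own parts from different members of $\mathcal S$, the
result is again in $\mathcal S$.

\emph{Step 2: the table.} The table consists of $\bar a$ rounds, a common
broadcast, and one silent unit of time. Thus $T=\bar aT_0+1$. For large
$\bar a$, agent $i$ is always called fewer than $r_iT$ times. Let
$y_a\in\mathbb R^d$ be the state at the start of round $a$, divided by $R$, and
let $y_{\bar a+1}$ be the corresponding vector at the end of the last round.
Then $\|y_1\|\le1$.

By Definition~\ref{obs} and left-continuity, the values of $o_i$ at finitely
many rational times of the probe determine $y_a$ linearly. So, for any
$\varepsilon_0\in(0,1)$, we can choose $q$ and $\delta\le1/2$ such that every
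agent estimates each coordinate of $y_a$ within $\varepsilon_0$ by the end of
the probe.

Take $\kappa>0$ and offsets $\vartheta_1,\dots,\vartheta_{\bar a}\in[0,\kappa]$.
In round $a$, partition $\mathbb R^d$ into half-open cubes whose walls are at
the coordinate values $\vartheta_a+\kappa\mathbb Z$. To a cube with center $c$,
assign some $S\in\mathcal S$ with $\|\Psi_Sc\|\le\gamma\|c\|$. Each agent
follows its own part of the timetable assigned to the cube that contains its
estimate.

Call round $a$ \emph{ambiguous} if $y_a$ is within $\varepsilon_0$ of a wall.
If it is not ambiguous, all agents choose the cube of $y_a$, and
\[
\|y_{a+1}\|\le\gamma\|y_a\|+(\gamma+e^{KT_0})\sqrt d\,\kappa.
\]
In every round, $\|y_{a+1}\|\le e^{KT_0}\|y_a\|$. If at most $d$ rounds are
ambiguous, it follows that
\[
|\zeta(T)|_*\le(C_1\gamma^{\bar a}+C_2\kappa)R.
\]
Here $C_1=e^K\max\{1,e^{KT_0}/\gamma\}^d$, and $C_2$ depends on $\bar a$ but
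not on $\kappa$, the offsets or $\varepsilon_0$. Since
$\gamma^{\bar a}=2^{-\bar a}e^{-\alpha(T-1)}$, we can fix $\bar a$ and then
$\kappa$ so that the right-hand side is at most $\frac12e^{-\alpha T}R$.

\emph{Step 3: at most $d$ rounds are ambiguous.} Whatever the agents choose,
$y_a$ is the image of $y_1$ under a product of $a-1$ maps $\Psi_S$ with
$S\in\mathcal S$. So every coordinate of every $y_a$ equals $f(y_1)$ for some
$f$ in a finite set of linear forms. This set does not depend on the offsets.

Suppose that $d+1$ distinct rounds $a_0,\dots,a_d$ are ambiguous. Then there
are forms $f_l$ in this set and integers $k_l$ with
\[
|f_l(y_1)-\vartheta_{a_l}-\kappa k_l|\le\varepsilon_0,\qquad l=0,\dots,d.
\]
The integers satisfy $|k_l|\le1+(e^{KT}+1)/\kappa$. Any $d+1$ linear forms on
$\mathbb R^d$ are dependent. For each tuple of forms, fix a relation
$\sum_lc_lf_l=0$ with $\sum_l|c_l|=1$. Then
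\begin{align}\label{generic}
\Big|\sum_{l=0}^dc_l(\vartheta_{a_l}+\kappa k_l)\Big|\le\varepsilon_0.
\end{align}
Only finitely many sums can appear in (\ref{generic}). Each is a nonconstant
affine function of the offsets, because the rounds are distinct. Choose offsets
at which none of these sums vanishes. Then choose $\varepsilon_0$ smaller than
all their absolute values, and finally choose $q$ and $\delta$. Now
(\ref{generic}) is impossible, so the table is valid.

This proves $\E\ge\rho^*$ in case (i). The law is within budget, so its
worst-case exponent cannot exceed $\rho^*$. \hfill$\square$

\subsection{Nonlinear Networks Near an Equilibrium}

For a nonlinear network, the law also attains the exponent that
Theorem~\ref{main} gives for the linearization, provided some timetable ensures
global convergence.

\begin{corollary}\label{nonlinear}
Let Assumption~\ref{ass} hold with $\A=\{0\}$, and let $F$ be differentiable at
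$0$. Suppose some timetable satisfies (\ref{bench}) for all $R>0$ with a
positive exponent. If the linearization at $0$ is observable from every agent,
then from every initial state $\E$ is at least the value $\rho^*$ of the
linearization.
\end{corollary}
{\bf Proof}: Case (iii) and Proposition~\ref{follow} give
$\limsup\Lambda(s)/s<0$. Let $0<\alpha<\rho^*$ be rational. Take a table with
claimed exponent $\alpha$ that is valid for the linearization, with margin
$\delta$.

Start the network and its linearization from the same state of norm at most
$R$, with the same broadcasts. By Gronwall's inequality they differ on $[0,T]$
by $o(R)$ as $R\to0$, uniformly in the state and the broadcasts. So the table
satisfies Definition~\ref{valid} for the nonlinear network, with margin
$\delta/2$, at all scales below some $R_0>0$.

In epoch $m$, the proof of Proposition~\ref{follow} uses validity only at the
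scales $e^{\ell_\nu(t)}$ with $t\in[s_\nu,s_{\nu+1})$. The estimate
(\ref{epoch}) is a counting bound that does not use validity. It shows that
these scales are at most $\exp(\Lambda(t_m)+m\bar D_m)$ once $\alpha h_m\ge1$.
This bound tends to zero, so that proof applies and gives $\E\ge\alpha$.
\hfill$\square$

\begin{remark}\label{labels}
Labels only serve to let a table treat agents differently. If the timetable in
case (iii) is the same for all agents, then they may all use one label.
\end{remark}

\begin{remark}\label{limits}
The theorem concerns the exponent alone. The time at which a good table takes
over depends on its position in the list, and already $t_2>10^{12}$. Before
then the state may grow. The tick rate and the memory of the law increase
without bound, so the law limits average broadcast rates but not individual
inter-event times. The analysis assumes exact clocks and no disturbances.
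\end{remark}

\section{EXAMPLES}\label{secex}

In view of Remark~\ref{limits}, we give exact calculations in place of
simulations.

\subsection{Average Consensus}

\begin{corollary}\label{corcons}
Consider (\ref{consensus}) on a connected undirected graph, with $o_i=e_i$ and
arbitrary budgets $r_i>0$. Let the agents use the law (\ref{eta}), R1--R3, with
or without distinct labels. Then $N_i(t)\le r_it$ and
\[
\lim_{t\to\infty}\frac1t\ln\|x(t)-\bar x{\bf1}_n\|=-\infty,
\]
where $\bar x$ is the average of the initial states.
\end{corollary}
{\bf Proof}: The average is constant because ${\bf1}_n^\top L=0$. Let
$\lambda_2,\dots,\lambda_n$ be the positive eigenvalues of $L$. Make $n-1$
common broadcasts, separated by the gaps $1/\lambda_2,\dots,1/\lambda_n$, and
none afterwards. This is the well-known finite-time iteration; see, e.g.,
\cite{hendrickx}. At the last broadcast,
\[
x=\prod_{k=2}^n(I-L/\lambda_k)\,x(0)=\bar x{\bf1}_n,
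\]
and the state stays there. This timetable satisfies (\ref{bench}) for every
$\rho$, with a constant $\mu$ depending on $\rho$. Apply
Theorem~\ref{main}(iii) and Remark~\ref{labels}. \hfill$\square$

The controller here is that of \cite{yi}, and only the broadcast times have
changed. With continuous communication, the same controller has worst-case
exponent equal to the smallest positive eigenvalue of $L$.

\subsection{A Loop That No Timetable Stabilizes}

The law can be strictly better than all time-triggered designs. The example is
modeled on the determinant-one switched systems of \cite{stanford}. One agent
broadcasts $x\in\mathbb R^2$ through a zero-order hold $\hat x=x+e$ and
observes only $e$. Let $\A=\{0\}$, and let
\[
\dot x=J\big(x+(M-I)\hat x\big),\qquad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
with $M=\diag(3,3/5)$. A gap of length $\tau$ between broadcasts multiplies $x$
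by $\Phi(\tau)=e^{J\tau}M-(M-I)$, that is,
\[
\Phi(\tau)=\begin{bmatrix}
3\cos\tau-2&-\frac35\sin\tau\\[2pt]
3\sin\tau&\frac35\cos\tau+\frac25
\end{bmatrix}.
\]
We have $\det\Phi(\tau)=1$ and $\|\Phi(\tau)\|\le5$ for all $\tau$. Under any
fixed timetable the transition matrix has determinant one. So no timetable,
whatever its rate, makes all solutions converge to zero. Also, the smallest
singular value of $\Phi(\tau)$ is at least $1/5$. Hence every mechanism
satisfies
\begin{align}\label{lower}
\|x(t)\|\ge5^{-N_1(t)-1}\|x(0)\|.
\end{align}

Let the budget be $r\le1/\pi$. Since $\Phi(0)=I$ and
$\Phi(\pi)=\diag(-5,-1/5)$, each $x(0)$ has some $\tau_0\in[0,\pi]$ at which
the first component of $\Phi(\tau_0)x(0)$ vanishes. Broadcast at the times
$\tau_0+\pi m_k$, $k\ge0$, where
\[
m_k=k+2\Big\lceil\frac k2\Big(\frac1{\pi r}-1\Big)\Big\rceil.
\]
The gaps are odd multiples of $\pi$, so each multiplies the state by $-1/5$.
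Moreover $\pi m_k=k/r+O(1)$. Together with (\ref{lower}), this gives
$\rho^*=r\ln5$.

The loop is observable from its agent, since $\dot e(0)=-JMx(0)$ and $JM$ is
invertible. By Theorem~\ref{main}(i) and (\ref{lower}), the model-free law has
exponent exactly $r\ln5$ from every nonzero initial state.

\section{CONCLUSION}\label{seccon}

One dynamic triggering law, run from local observations, labels and a common
clock, attains the optimal worst-case decay exponent under given broadcast
budgets on every linear network observable from each agent. For this criterion,
neither knowledge of the model nor centralized scheduling is of any value.
Without observability, the law still matches all clocked noise-tolerant laws on
linear networks, and the uniform exponents of all timetables on globally
Lipschitz networks. We do not know how short the transient of such a law can
be, or whether the common clock can be removed. The corresponding question for
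networks with persistent disturbances is also open.

\end{document}
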